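# Sharp Growth Laws for the Incentive Effect of Unlearning under Non-Increasing Risk Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who can later have its data unlearned accepts less pay to join federated learning. The *incentive effect* is the relative gap between the smallest acceptable constant compensations without and with this option. Wang et al. (WWW 2025) state that it is $\Omega(rp^2)$, where $r$ is risk aversion and $p$ is privacy sensitivity. We show that this bound fails in their own simulation model, where the effect grows like $\log(rp)$, and we replace it with a sharp law.

For every user with non-increasing absolute risk aversion and every leakage distribution, we give upper and lower bounds on the ratio of the two compensations that agree up to a constant factor and a doubling of $p$. Under a growth condition, and outside one borderline case, we obtain the leading constant. When a certain leakage quantile is positive, we characterize all possible unbounded growth rates. With exponential utility, growth is then quadratic exactly when the log-tail of the leakage has order $x^{3/2}$. For the same class of users, we prove that the effect is monotone in $p$, which can fail for other risk-averse users. Finally, for optimal contracts at a fixed implementable hidden effort with finite means, the effect is asymptotically linear in $p$.

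## CCS Concepts

• **Security and privacy → Economics of security and privacy**

## Keywords

Machine Unlearning, Incentive Effect, Risk Aversion, Contract Design

# 1 Introduction

## 1.1 Background

Users of a federated learning platform decide whether to take part before they know how much their model updates will reveal. Machine unlearning [2] lets them withdraw their contribution once the leakage is known. This option insures the user, so the platform can offer a smaller reward.

Wang et al. [1] introduced a principal-agent model of this saving. They compare the smallest constant compensation $\bar t_D$ accepted when unlearning is disabled with the corresponding amount $\bar t_E$ when it is enabled. Their Theorem 1 states that

$$\bar t_D\ge \bar t_E\qquad\text{and}\qquad \mathrm{IE}:=\frac{\bar t_D-\bar t_E}{\bar t_E}=\Omega(rp^2).\tag{1}$$

It gives no upper bound, and it places no condition on the tail of the leakage.

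## 1.2 Challenges

The first part of (1) is correct. The argument for the second part [1, Appendix D.1] replaces the utility by a Taylor polynomial and reads off a power of $p$ with $\bar t_E$ held fixed. For large $p$, however, the privacy loss is not small, and $\bar t_E$ typically grows linearly. Both compensations must therefore be estimated without a local expansion.

QUESTION 1. *How fast does the incentive effect grow, and when is the growth quadratic?*

The simulations in [1] suggest that the effect increases with privacy sensitivity. An asymptotic bound cannot establish this. Since both compensations rise with $p$, their ratio could move either way.

QUESTION 2. *Is the incentive effect always at least as large for a more privacy-sensitive user?*

Lastly, (1) concerns binary effort and constant pay, whereas a platform may condition its payments on the realized leakage.

QUESTION 3. *What is the growth rate under optimal contracts with hidden effort?*

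## 1.3 Main Work and Contributions

We write DARA for non-increasing absolute risk aversion. This class contains the exponential utility used in [1].

- **A sharp growth law.** For DARA users and arbitrary leakage, Theorem 1 bounds $1+\mathrm{IE}$ from both sides at every $p$, using two explicit transforms of the distribution. Under a growth condition it gives the exact order and, outside one borderline case, the leading constant.
- **The possible rates.** For DARA users and a positive critical leakage quantile, Corollary 1 gives a necessary and sufficient condition for each polynomial rate, and Theorem 2 describes all unbounded rates. Proposition 1 gives the limit of IE for every risk-averse user. Corollary 2 refutes the quadratic bound in the simulation model of [1].
- **Monotonicity.** For DARA users and arbitrary leakage, IE is non-decreasing in $p$ (Theorem 3). An example shows that risk aversion alone does not suffice.
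- **Optimal contracts.** At a fixed implementable effort with finite means, the effect under optimal contracts is asymptotically linear in $p$ for every risk-averse user (Theorem 4).

# 2 Related Work

Economic studies of unlearning address incentives for retaining users [3], strategic revocation [4], the pricing of data retention [5], and compliance audits [6]. The closest work is [1], from which we take the model, the definition of IE, and the pointwise decomposition of the contract problem. We know of no later correction or sharpening of (1).

Several of our tools come from risk theory. Up to a constant, $\bar t_D$ is a zero-utility premium, or shortfall risk [7]. Its behavior for large positions is related to the results of [8, 9], and the limit in Proposition 1 involves an expectile [10]. For exponential utility this premium is a scaled log-moment generating function, whose link to tail probabilities through convex conjugacy is classical; see Kasahara [11]. The construction in Theorem 2 follows the idea behind entire functions of prescribed growth [12]. The proof of Theorem 3 compares expectations through a pointwise inequality with a multiplier, as in the diffidence method of Gollier and Kimball [13]. Payoffs truncated at zero also appear in work on limited liability [14].

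Our contribution is to compare the compensations with and without the exit option, for all DARA utilities and all leakage distributions. The proofs below are self-contained.

# 3 Model and Preliminary

We first describe the user and then the two compensation problems of [1]. Logarithms are natural, $x_+=\max\{x,0\}$, and $f\sim g$ means $f/g\to1$. Unless stated otherwise, asymptotics are taken as the argument tends to infinity.

## 3.1 User and Privacy Risk

Training causes a random leakage $R\ge0$ with distribution function $F$, where $\Pr(R>0)>0$. No density is required. A user with sensitivity $p>0$ loses $pR$ unless it requests unlearning.

The user's utility $u:\mathbb R\to\mathbb R$ is twice continuously differentiable, with $u(0)=0$, $u'>0$ and $u''<0$. This is what we mean by *risk-averse*. Let $\bar u=\sup u\in(0,\infty]$ and $h=u^{-1}$, with $h=\infty$ on $[\bar u,\infty]$. Training costs $\bar c\in(0,\bar u)$ in utility, or $k=h(\bar c)$ in money.

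The absolute risk aversion [15] is $A=-u''/u'$, and the user is *DARA* if $A$ is non-increasing. We put $r=A(k)$. The *exponential utility* $u(\pi)=1-\exp(-r\pi)$ has $A\equiv r$.

## 3.2 Constant Compensation

With $\inf\emptyset=\infty$, the two compensations are

$$\bar t_D(p)=\inf\{t\ge0:\mathbb E\,u(t-pR)\ge\bar c\},\qquad \bar t_E(p)=\inf\{t\ge0:\mathbb E\,u((t-pR)_+)\ge\bar c\},$$

and $\mathrm{IE}(p)=\bar t_D(p)/\bar t_E(p)-1$.

The map $t\mapsto\mathbb E\,u((t-pR)_+)$ is continuous, rises from $0$ towards $\bar u$, and is strictly increasing where positive. Hence $\bar t_E$ is the unique solution of

$$\mathbb E\,u((\bar t_E-pR)_+)=\bar c.\tag{2}$$

Since $u(t-pR)\le u((t-pR)_+)\le u(t)$ for $t\ge0$, we have $k\le\bar t_E\le\bar t_D$.

## 3.3 Contract Design Problem

In the general problem, a hidden effort $e\in\mathcal E$ costs $c(e)$ and determines the law of $R$. The platform pays $t(R)\ge0$ and earns $S(R)\ge0$ if the data stay. If the user unlearns, the platform pays $\hat t(R)\ge0$, earns nothing, and bears a cost $q(R)\ge0$.

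The user's payoff is $\pi=t-pR$ when unlearning is disabled and $\pi=\max\{\hat t,t-pR\}$ when it is enabled. A payoff schedule $\pi$ *implements* $e$ if $e$ maximizes $\mathbb E_{e'}u(\pi)-c(e')$ over $e'\in\mathcal E$ and the maximum is non-negative. We admit measurable schedules with $\mathbb E_{e'}[u(\pi)_+]<\infty$ for all $e'$. As in [1], an indifferent user acts as the platform asks.

# 4 Analysis of the Incentive Effect

We treat growth first, then monotonicity, and then optimal contracts. All proofs are in Appendix A.

## 4.1 The Growth Law

Define the normalized loss function

$$w(z)=1+\frac{r}{u'(k)}\bigl(\bar c-u(k-z)\bigr),\qquad z\in\mathbb R.$$

It is strictly increasing and convex, with $w(0)=1$ and $w'(0)=r$.

DEFINITION 1. *For $x\ge0$, let $J(x)=w^{-1}\bigl(1/\Pr(R\ge x)\bigr)\in[0,\infty]$. The upper and lower transforms of the leakage are*

$$G(p)=\sup_{x\ge0}\{px-J(x)\},\qquad H(p)=\inf_{x\ge0}\Bigl\{px+h\Bigl(\frac{\bar c}{F(x)}\Bigr)\Bigr\}.$$

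*With $\kappa=\bar c/\bar u\in[0,1)$, the critical quantile is $x_*=\inf\{x\ge0:F(x)>\kappa\}$.*

For exponential utility, $w(z)=\exp(rz)$ and $J(x)=-r^{-1}\log\Pr(R\ge x)$. In general $G$ is non-negative, non-decreasing and convex. It grows at least linearly, because $J(x)<\infty$ for some $x>0$.

**Theorem 1.** *Let the user be DARA and the leakage distribution be arbitrary.*

*(i) For every $p>0$, with infinite values allowed,*

$$\frac{k+G(p)/2}{H(p)}\;\le\;1+\mathrm{IE}(p)\;\le\;\frac{2k+2/r+G(2p)}{H(p)}.\tag{3}$$

*(ii) If $G$ is finite and $\log G(2p)=o(G(p))$, then $1+\mathrm{IE}(p)=\Theta(G(p)/H(p))$. Moreover,*

$$1+\mathrm{IE}(p)\sim\begin{cases}\dfrac{G(p)}{x_*\,p}&\text{if }x_*>0,\\[2ex] \dfrac{G(p)}{h(\bar c/F(0))}&\text{if }F(0)>\kappa.\end{cases}\tag{4}$$

Since $H(2p)\le2H(p)$, the upper bound in (3) at $p$ is at most $4(1+1/(rk))$ times the lower bound at $2p$. This factor depends on neither $p$ nor the distribution. The growth condition in (ii) holds whenever $G$ is polynomially bounded.

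The case $x_*>0$ includes every bounded utility paired with a leakage density. The case $F(0)>\kappa$ means that zero leakage is likely enough to secure participation by itself. In the remaining borderline case, $x_*=0$ and $F(0)=\kappa$, we obtain the order but not the constant.

The theorem shows that the two platforms pay for different parts of the distribution. Without unlearning, the user must be compensated for the upper tail. With unlearning, the platform needs to cover leakage only up to about $x_*$, because the user can leave in worse states.

**Corollary 1.** *Let the user be DARA and let $\alpha>0$.*

- *If $x_*>0$, then $\mathrm{IE}=\Omega(p^\alpha)$ if and only if $G(p)=\Omega(p^{\alpha+1})$. Also, $\mathrm{IE}=\Theta(p^\alpha)$ if and only if $J(x)=\Theta(x^{1+1/\alpha})$.*
- *If $F(0)>\kappa$, the same statements hold with $p^\alpha$ replaced by $p^{\alpha+1}$ in the bounds on $\mathrm{IE}$.*

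For exponential utility and $x_*>0$, growth is therefore quadratic exactly when $-\log\Pr(R\ge x)=\Theta(x^{3/2})$. The next theorem shows that convexity is the only restriction on an unbounded rate.

**Theorem 2.** *Fix a DARA user, a cost $\bar c$, and a function $g:(0,\infty)\to(0,\infty)$ with $g(p)\to\infty$. There is a leakage distribution with $x_*>0$ and $\mathrm{IE}\sim g$ if and only if $p\,g(p)\sim\Phi(p)$ for some convex $\Phi:(0,\infty)\to\mathbb R$.*

For example, the rates $\log\log p$, $\sqrt p$ and $\exp(p)$ all occur for the same user. Without DARA, we can still find the limit of the effect.

**Proposition 1.** *For any risk-averse user, put $\gamma=u'(+\infty)/u'(-\infty)\in[0,1)$ and*

$$M=\inf\{s\ge0:\mathbb E(R-s)_+\le\gamma\,\mathbb E(s-R)_+\}.$$

*Then $\mathrm{IE}(p)\to M/x_*-1$, where the limit is infinite if $M=\infty$ or $x_*=0$.*

Here $M$ is an expectile of $R$ if $\gamma>0$, and the essential supremum of $R$ if $\gamma=0$. In particular, bounded leakage with $x_*>0$ gives a finite limit for every risk-averse user.

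## 4.2 Monotonicity

**Theorem 3.** *For a DARA user and any leakage distribution, $\bar t_E(p)/p$ is strictly decreasing and $(\bar t_D(p)-\bar t_E(p))/p$ is non-decreasing. Hence $\mathrm{IE}$ is non-decreasing in $p$, and strictly increasing where $0<\mathrm{IE}<\infty$.*

*For exponential utility with $\bar c$ fixed, $\mathrm{IE}$ depends on $(r,p)$ only through $rp$, so it is also non-decreasing in $r$.*

This proves, for every leakage distribution, the pattern observed numerically in [1, Figure 5]. It also gives a guarantee at finite sensitivity: doubling $p$ at least doubles the saving $\bar t_D-\bar t_E$. Section 5.3 shows that DARA cannot simply be dropped.

## 4.3 Optimal Contracts

Fix a target effort $e$ and take expectations under it. Define

$$C(p)=\inf\{\mathbb E\,\pi:\ \pi(R)\ge-pR,\ \pi\text{ implements }e\},\qquad p\ge0.$$

The condition $C(0)<\infty$ says that $e$ can be implemented at finite cost when unlearning is enabled.

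Let $V_D$ and $V_E$ be the suprema of the platform's expected surplus over contracts implementing $e$. Let $T_D$ and $T_E$ be the infima of its expected payment. For $T_E$, we require the contract to induce the surplus-maximizing rule of [1, Theorem 2], which is to unlearn exactly when $pR\ge S(R)+q(R)$.

**Theorem 4.** *Consider any risk-averse user and any effort set. Suppose that $c(e)>0$, $0<\mathbb ER<\infty$, $\mathbb E[S+q]<\infty$ and $C(0)<\infty$. Then for every $p>0$,*

$$\frac{T_D-T_E}{T_E}\le\frac{\mathbb ER}{C(0)}\,p,$$

*and the two sides are asymptotically equivalent. Furthermore,*

$$V_E-V_D=\mathbb E(pR-S-q)_+-\rho(p),\qquad 0\le\rho(p):=C(0)-C(p)\le C(0)-h(c(e)).$$

The shape of the tail no longer affects the order of growth, because a contingent contract can reimburse the privacy loss directly. At the given effort, enabling unlearning is strictly more profitable once

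$$p\,\mathbb ER>\mathbb E[S+q]+C(0)-h(c(e)).$$

The surplus comparison in [1, Theorem 3] assumes two leakage values and uses the first-order approach. Theorem 4 needs neither.

# 5 Examples

## 5.1 The Simulation Model of Wang et al.

In [1, Section 5.1 and Eq. (31)], the utility is exponential and

$$\Pr(R\ge x)=\exp\Bigl(-\frac{\exp(2x/\delta)-1}{b}\Bigr),\qquad x\ge0.\tag{5}$$

Here $\delta>0$ is the leakage ratio, and $b=\bar e\theta>0$ is the effort times the mean of the random factor.

**Corollary 2.** *In this model, fix $\bar c\in(0,1)$ and put $\zeta=\delta rp/2$ and $L=\log\bigl(1+b\log\frac1{1-\bar c}\bigr)$. Then*

$$\mathrm{IE}=\frac{\log(b\zeta)-1}{L}-1+O\Bigl(\frac{\log^2\zeta}{\zeta}\Bigr)\quad\text{as }rp\to\infty,$$

*and $\mathrm{IE}=O\bigl((1-\bar c)^{1/(rp)}\bigr)$ as $rp\to0$.*

Thus $\mathrm{IE}/(rp^2)\to0$ when either parameter tends to $0$ or $\infty$ with the other fixed. The quadratic bound in (1) fails in all four limits.

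## 5.2 Other Leakage Tails

For exponential utility and $x_*>0$, Theorem 1 and Proposition 1 give the following rates.

| Leakage | Incentive effect |
|---|---|
| Bounded, with essential supremum $M$ | $\to M/x_*-1$ |
| Distribution (5) | $\sim\log(rp)/L$ |
| $-\log\Pr(R\ge x)\sim x^2/(2\sigma^2)$ | $\sim\sigma^2rp/(2x_*)$ |
| $-\log\Pr(R\ge x)\sim ax^{3/2}$ | $\sim4(rp)^2/(27a^2x_*)$ |
| $-\log\Pr(R\ge x)\sim ax$ | $=\infty$ once $rp>a$ |

## 5.3 Failure of Monotonicity without DARA

Let $u(\pi)=\min\{10\pi,\pi+9\}$ and $\bar c=10.4$. Let $R$ equal $0,1,3$ with probabilities $0.5,0.49,0.01$. Direct substitution gives

$$\bar t_E(1)=2,\quad\bar t_D(1)=\tfrac{228}{109},\qquad\bar t_E(2)=\tfrac{157}{54},\quad\bar t_D(2)=\tfrac{163}{55}.$$

Hence $\mathrm{IE}(1)>0.04$ and $\mathrm{IE}(2)<0.02$.

This $u$ is a locally uniform limit of smooth risk-averse utilities. Since $R$ is bounded and each expected utility is strictly increasing at its root, the four compensations converge along such a sequence. The decrease therefore also occurs for utilities satisfying the assumptions of Section 3.1.

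# 6 Conclusion

For DARA users, the incentive effect of unlearning is monotone in privacy sensitivity, but it has no universal growth rate. Under constant pay, the rate depends on the upper tail of the leakage relative to its lower quantiles. It is logarithmic in the model for which quadratic growth was reported. Under optimal contracts at a fixed implementable effort with finite means, it is linear. Extending these laws to approximate unlearning and to externalities between users remains open.

# A Proofs

## A.1 Proof of Theorem 1

We estimate the two compensations separately.

LEMMA 1. *For any risk-averse user,*

$$\max\{x_*p,\ H(p)/2\}\le\bar t_E(p)\le H(p),$$

*and $\bar t_E(p)/p\to x_*$. If $F(0)>\kappa$, then $\bar t_E(p)\to h(\bar c/F(0))$.*

*Proof.* The quantity $t=px+h(\bar c/F(x))$ is finite exactly when $F(x)>\kappa$. In that case it gives utility at least $\bar c/F(x)$ on $\{R\le x\}$ and at least $0$ elsewhere. Thus $\bar t_E\le H$.

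Next put $x=\bar t_E/p$. By (2), $\bar c\le F(x)u(\bar t_E)$. Since $u(\bar t_E)<\bar u$, this gives $F(x)>\kappa$, so $x\ge x_*$. It also gives

$$h\bigl(\bar c/F(\bar t_E/p)\bigr)\le\bar t_E,\tag{6}$$

and hence $H\le2\bar t_E$.

Every fixed $x>x_*$ has $F(x)>\kappa$, so $\limsup H(p)/p\le x$. Therefore $\bar t_E/p\to x_*$.

If $F(0)>\kappa$, then $\bar t_E\le H\le h(\bar c/F(0))$, so $\bar t_E/p\to0$. The last claim follows from (6) and the right-continuity of $F$. ∎

LEMMA 2. *For a DARA user, $w(z)\le\exp(rz)$ for $z\le0$. For $z,s\ge0$ and $0<\lambda<1$,*

$$w(z+s)\ge\exp(rs)\,w(z),\qquad w(\lambda z-s)\le\exp(-rs)\,w(z)^\lambda.\tag{7}$$

*Proof.* The ratio $w''(z)/w'(z)=A(k-z)$ is non-decreasing in $z$ and equals $r$ at $0$. For $z\le0$ this gives $w'(z)\ge r\exp(rz)$. Integrating over $[z,0]$ yields $w(z)\le\exp(rz)$.

For $z\ge0$,

$$w'(z)=r+\int_0^zA(k-y)w'(y)\,dy\le A(k-z)\Bigl(1+\int_0^zw'(y)\,dy\Bigr)=A(k-z)w(z).$$

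Hence $(w')^2\le ww''$, so $\log w$ is convex on $[0,\infty)$. It has value $0$ and slope $r$ at the origin. This proves the first inequality in (7), and also $w(\lambda z)\le w(z)^\lambda$.

It remains to show that $w(\lambda z-s)\le\exp(-rs)w(\lambda z)$. If $s\le\lambda z$, this follows from the first inequality in (7). Otherwise,

$$w(\lambda z-s)\le\exp(r\lambda z-rs)\le\exp(-rs)w(\lambda z).\qquad∎$$

LEMMA 3. *For a DARA user, let $\tau_D=\bar t_D(p)-k$. For every $0<\lambda<1$,*

$$G(p)\le\tau_D+\frac{\log(1+r\tau_D)}r,\qquad \tau_D\le\lambda G(p/\lambda)+\frac1r\log\frac1{1-\lambda}.\tag{8}$$

*If $G(2p)<\infty$, then*

$$|\tau_D-G(p)|\le\frac{1+\log(2+rG(2p))}{r}.\tag{9}$$

*Proof.* By the definition of $w$, the payment $k+\tau$ is accepted without unlearning exactly when $\mathbb E\,w(pR-\tau)\le1$.

*Lower bound.* We may assume $\tau_D<\infty$. Take an accepted $\tau\ge0$ and an $x\ge0$ with $\beta=\Pr(R\ge x)>0$. Convexity gives $w(-\tau)\ge1-r\tau$, so

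$$1\ge\beta\,w(px-\tau)+(1-\beta)w(-\tau)\ge\beta\,w(px-\tau)-r\tau.$$

Using $1/\beta=w(J(x))$ and then (7),

$$w(px-\tau)\le(1+r\tau)\,w(J(x))\le w\bigl(J(x)+r^{-1}\log(1+r\tau)\bigr).$$

Thus $px-J(x)\le\tau+r^{-1}\log(1+r\tau)$. Take the supremum over $x$ and let $\tau\downarrow\tau_D$.

*Upper bound.* We may assume $g=G(p/\lambda)<\infty$. Let $Z=(pR/\lambda-g)_+$. For $z>0$ and $x=\lambda(g+z)/p$, the definition of $G$ gives $J(x)\ge z$. Hence

$$\Pr(Z\ge z)=\Pr(R\ge x)\le1/w(z).$$

It follows that $\Pr(w(Z)\ge y)\le1/y$ for $y\ge1$, and so

$$\mathbb E\,w(Z)^\lambda\le1+\int_1^\infty y^{-1/\lambda}\,dy=\frac1{1-\lambda}.$$

Set $s=r^{-1}\log\frac1{1-\lambda}$. Since $pR\le\lambda g+\lambda Z$, (7) yields

$$\mathbb E\,w(pR-\lambda g-s)\le\exp(-rs)\,\mathbb E\,w(Z)^\lambda\le1.$$

So $\tau_D\le\lambda g+s$, which completes (8).

*Proof of (9).* If $\tau_D\le G(p)$, then (8) gives $G(p)-\tau_D\le r^{-1}\log(1+rG(p))$. For the other direction, take $\epsilon=1/(1+rG(2p))\le1$ and $\lambda=1/(1+\epsilon)$. By convexity,

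$$G(p/\lambda)\le(1-\epsilon)G(p)+\epsilon G(2p)\le G(p)+1/r.$$

Also $1/(1-\lambda)=2+rG(2p)$. Substituting into (8) proves (9). ∎

We now prove the theorem. Using $\log(1+y)\le y$ and $\lambda=1/2$ in (8) gives

$$k+\tfrac12G(p)\le\bar t_D(p)\le k+\tfrac1r+\tfrac12G(2p).\tag{10}$$

Together with $H/2\le\bar t_E\le H$, this proves (i). Under the hypothesis of (ii), inequality (9) and $G(p)\to\infty$ give $\bar t_D\sim G$. Lemma 1 then gives all the claims in (ii). ∎

## A.2 Proof of Corollary 1

By Lemma 1, $\bar t_E=\Theta(p)$ if $x_*>0$, and $\bar t_E=\Theta(1)$ if $F(0)>\kappa$. By (10), $\bar t_D=\Omega(p^{1+\alpha})$ exactly when $G=\Omega(p^{1+\alpha})$, and likewise with $O$ in place of $\Omega$. It remains to show that $G(p)=\Theta(p^{1+\alpha})$ if and only if $J(x)=\Theta(x^\nu)$, where $\nu=1+1/\alpha$.

Suppose $J(x)=\Theta(x^\nu)$. Since $J$ is non-negative and non-decreasing, there are positive constants with $a_1x^\nu-a_3\le J(x)\le a_2x^\nu+a_3$ for all $x\ge0$. For $a>0$, the quantity $\sup_{x\ge0}\{px-ax^\nu\}$ is a positive multiple of $p^{1+\alpha}$. Hence $G=\Theta(p^{1+\alpha})$.

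Conversely, suppose $a_1p^{1+\alpha}<G(p)\le a_2p^{1+\alpha}$ for large $p$, with $a_1>0$. From $J(x)\ge px-G(p)$ we obtain $J(2a_2p^\alpha)\ge a_2p^{1+\alpha}$, so $J(x)=\Omega(x^\nu)$.

Now choose $y$ with $py-J(y)\ge a_1p^{1+\alpha}$. Then $y\ge a_1p^\alpha$ and $J(y)\le py$, so

$$J(a_1p^\alpha)\le J(y)\le2py-J(y)\le G(2p)=O(p^{1+\alpha}).$$

Thus $J(x)=O(x^\nu)$. ∎

## A.3 Proof of Theorem 2

*Necessity.* The set $\{(p,t):\mathbb E\,u(t-pR)\ge\bar c\}$ is convex, so $\bar t_D$ is convex in $p$. If $\mathrm{IE}\sim g$, then $\bar t_D$ is finite for large $p$, and hence for all $p$ because it is non-decreasing. Lemma 1 gives $p\,g(p)\sim\bar t_D(p)/x_*$.

*Sufficiency.* Since $\Phi(p)/p\to\infty$, the continuous function $\Phi$ is eventually strictly increasing. For $n\ge n_0$, choose an increasing sequence $p_n\to\infty$ with $\Phi(p_n)=n^2$. Take a supporting line

$$px_n-b_n\le\Phi(p)\quad(p>0),\qquad\text{with equality at }p=p_n.$$

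Then $x_n\to\infty$ and $b_n\ge x_n-\Phi(1)\to\infty$. Enlarge $n_0$ so that $x_n>1$, $b_n\ge0$, and $\sum_{n\ge n_0}2^{-n}<\min\{1/2,1-\kappa\}$.

Place mass $2^{-n}/w(b_n)$ at $x_n$, adding masses if points coincide, and place the remaining mass at $1$. Then $F(1)>\kappa$, so $x_*=1$ and $\bar t_E\sim p$.

For large $p$, Lemma 2 and $px_n-\Phi(p)\le b_n$ give

$$\mathbb E\,w(pR-\Phi(p))\le\exp\bigl(r(p-\Phi(p))\bigr)+\sum_{n\ge n_0}2^{-n}\le1.$$

Thus $\bar t_D(p)\le k+\Phi(p)$.

In the other direction, $\Pr(R\ge x_n)\ge2^{-n}/w(b_n)$. By (7), $J(x_n)\le b_n+n(\log2)/r$, so $G(p_n)\ge n^2-n(\log2)/r$. Since $\tau_D\le n^2$ at $p_n$ for large $n$, (8) yields $\bar t_D(p_n)\ge n^2-O(n)$.

For $p\in[p_n,p_{n+1}]$ we therefore have $\bar t_D(p)\ge n^2-O(n)$ and $\Phi(p)\le(n+1)^2$. Hence $\bar t_D\sim\Phi$, and $\mathrm{IE}\sim g$. ∎

## A.4 Proof of Proposition 1

Since $\mathbb E(R-s)_+-\mathbb E(s-R)_+=\mathbb ER-s$, we have $M\ge\mathbb ER>0$. By Lemma 1, it suffices to show that $\bar t_D/p\to M$.

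Fix $s\ge0$. By concavity and $u(0)=0$, the ratio $u(p(s-R))/p$ is non-increasing in $p$ and at most $u'(0)s$. Monotone convergence gives

$$\frac{\mathbb E\,u(p(s-R))}{p}\ \downarrow\ \psi(s):=u'(+\infty)\,\mathbb E(s-R)_+-u'(-\infty)\,\mathbb E(R-s)_+,$$

where $\infty\cdot0=0$. If $s<M$, then $\psi(s)<0$, so $\bar t_D\ge ps$ for large $p$.

For the upper bound, assume $M<\infty$. If $\gamma=0$, then $R\le M$ almost surely, and $\bar t_D\le k+pM$. If $\gamma>0$, then $\psi$ is finite and strictly increasing, so $\psi(s)>0$ for $s>M$. For such $s$ and large $p$, we get $\mathbb E\,u(p(s-R))\ge p\psi(s)\ge\bar c$, and thus $\bar t_D\le ps$. ∎

## A.5 Proof of Theorem 3

Fix $p>0$ and $\mu>1$, and let $Y=\bar t_E(p)-pR$. By (2), $\Pr(Y>0)>0$, so $\mathbb E\,u(\mu Y_+)>\bar c$. Hence $\bar t_E(\mu p)<\mu\bar t_E(p)$, which is the first claim.

Define

$$x_0=\bar t_E(p)-\frac{\bar t_E(\mu p)}\mu>0,\qquad\beta=\frac{\mu\,u'(0)}{u'(x_0)},\qquad\phi(s)=u(\mu(s-x_0))-\beta u(s).$$

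By DARA, the ratio

$$\frac{u'(s-x_0)}{u'(s)}=\exp\Bigl(\int_{s-x_0}^sA(y)\,dy\Bigr)$$

is non-increasing in $s$. It equals $\beta/\mu$ at $s=x_0$. For $s\ge x_0$, we thus have

$$u'(\mu(s-x_0))\le u'(s-x_0)\le(\beta/\mu)\,u'(s),$$

and both inequalities reverse for $s\le x_0$. So $\phi$ is non-decreasing up to $x_0$ and non-increasing afterwards.

We claim that

$$\phi(x)\le u(\mu(y-x_0)_+)-\beta u(y_+)\qquad\text{whenever }x\ge y.\tag{11}$$

If $y\ge x_0$, the right side is $\phi(y)$, which is at least $\phi(x)$. If $y<x_0$, the right side is $-\beta u(y_+)\ge-\beta u(x_0)=\max\phi$. This proves (11).

If $\bar t_D(p)=\bar t_E(p)$, the second claim is immediate for the pair $p,\mu p$. Otherwise take $t\in[\bar t_E(p),\bar t_D(p))$, and apply (11) with $x=t-pR$ and $y=Y$. Since $\mu(Y-x_0)=\bar t_E(\mu p)-\mu pR$, equation (2) shows that the right side has expectation $\bar c-\beta\bar c$. Therefore

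$$\mathbb E\,u\bigl(\mu(t-x_0)-\mu pR\bigr)\le\bar c+\beta\bigl(\mathbb E\,u(t-pR)-\bar c\bigr)<\bar c,$$

where the value $-\infty$ is allowed. Thus $\bar t_D(\mu p)\ge\mu(t-x_0)$. Letting $t\uparrow\bar t_D(p)$ gives

$$\bar t_D(\mu p)-\bar t_E(\mu p)\ge\mu\bigl(\bar t_D(p)-\bar t_E(p)\bigr).$$

Dividing by $\bar t_E(\mu p)<\mu\bar t_E(p)$ proves the statements about IE.

For exponential utility, the substitution $t'=rt$ shows that $r\bar t_D$ and $r\bar t_E$ depend on $(r,p)$ only through $rp$. The same then holds for IE. ∎

## A.6 Proof of Theorem 4

We use the change of variables from [1, Appendix D.2].

Without unlearning, contracts correspond to schedules $\pi\ge-pR$, and the payment is $\pi+pR$. Hence

$$T_D=C(p)+p\,\mathbb ER,\qquad V_D=\mathbb E[S-pR]-C(p).$$

With unlearning, every contract gives $\pi\ge0$. Conversely, take any $\pi\ge0$ and any unlearning rule $a(R)\in\{0,1\}$. The contract $\hat t=\pi$, $t=\pi+pR$ leaves the user indifferent about unlearning, so it induces both.

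In any enabled contract, the payment is $\pi+(1-a)pR$ and the surplus is $(1-a)(S-pR)-aq-\pi$. Whether $e$ is implemented depends only on $\pi$, so $a$ and $\pi$ can be optimized separately. This gives

$$T_E=C(0)+\mathbb E\bigl[pR\,\mathbf 1\{pR<S+q\}\bigr],\qquad V_E=\mathbb E\max\{S-pR,-q\}-C(0).$$

Participation and Jensen's inequality give $C(p)\ge h(c(e))>0$. Inclusion of the feasible sets gives $C(p)\le C(0)$. The surplus identity and the bounds on $\rho$ follow.

Since $T_D\le C(0)+p\,\mathbb ER$ and $T_E\ge C(0)$, the payment bound holds. Finally, $pR\,\mathbf 1\{pR<S+q\}$ tends to zero pointwise and is dominated by $S+q$. Hence $T_E\to C(0)$, while $T_D=p\,\mathbb ER+O(1)$. This proves the asymptotic equivalence. ∎

## A.7 Proof of Corollary 2

Here $\kappa=\bar c$, $x_*=\delta L/2$, and $rk=\log\frac1{1-\bar c}$.

*Large $rp$.* Substituting $y=\exp(2x/\delta)$ gives, for $b\zeta\ge1$,

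$$rG(p)=\sup_{y\ge1}\Bigl\{\zeta\log y-\frac{y-1}b\Bigr\}=\zeta\log(b\zeta)-\zeta+\frac1b.$$

By (9), $r\bar t_D=\zeta(\log(b\zeta)-1)+O(\log\zeta)$.

Now take $x=x_*+1/\zeta$ in the definition of $H$. Since $F(x_*)=\bar c$ and $F'(x_*)>0$, Lemma 1 gives

$$\zeta L\le r\bar t_E\le\zeta L+\frac2\delta+\log\frac{F(x)}{F(x)-\bar c}=\zeta L+O(\log\zeta).$$

Dividing the two estimates proves the first claim.

*Small $rp$.* All exponential moments of $R$ are finite, so the two compensations satisfy

$$\mathbb E\exp(r(pR-\bar t_D))=1-\bar c=\mathbb E\min\{1,\exp(r(pR-\bar t_E))\}.$$

Consequently,

$$(1-\bar c)\bigl(\exp(r(\bar t_D-\bar t_E))-1\bigr)=\mathbb E\bigl(\exp(r(pR-\bar t_E))-1\bigr)_+.$$

Let $rp\le1$. Because $\bar t_E\ge k$, the integrand on the right vanishes unless $R>k/p$. On that event it is at most $\exp(rp(R-k/p))\le\exp(R-k/p)$. Using $y\le\exp(y)-1$ on the left and $\bar t_E\ge k$ once more,

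$$\mathrm{IE}\le\frac{\mathbb E\exp(R)}{(1-\bar c)\,rk}\,\exp(-k/p).$$

Here $rk$ is a constant and $\exp(-k/p)=(1-\bar c)^{1/(rp)}$, which proves the second claim. ∎
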